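# Exact Optimization of Adjacent Fitness Functions with Random Tables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An adjacent-model additively decomposable function on circular strings of length $N$ over $q$ symbols is a sum of $N$ components, each given by a table indexed by $K+1$ consecutive symbols. Thompson and Wright maximize such a function in time $O((N/K)q^{3K})$, and the standard refinement takes time $O(Nq^{2K+1})$. We lower the exponent from $2K$ to $K$ for random tables. If the tables hold arbitrary real numbers, each table in an independent uniformly random order, we find a global maximum in expected time $q^{K+1}(N\log q)^{O(1)}$. For a fixed alphabet and independent entries from a fixed uniform, normal or exponential distribution, we obtain expected time $Nq^{K+1}K^{O(1)}$ for all $N>K$. This covers Kauffman's adjacent *NK* landscapes, and is within a factor polynomial in $K$ of the input size. The algorithms are correct on every input. We also show that, under the $k$-Cycle Hypothesis, the exponent $2K$ cannot be lowered to $(2-\varepsilon)K$ in the worst case.

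## 1 Introduction

A basic question about a class of fitness functions is whether its typical members are as hard to optimize as its worst members. Thompson and Wright raise this question at the end of their paper *Additively Decomposable Fitness Functions*, in connection with their NP-completeness result. We take it up for the class treated by their main algorithm.

Let $\Sigma$ be an alphabet of $q\ge2$ symbols, and let $N>K\ge1$. An *adjacent-model additively decomposable function* has the form

$$f(a_0,\ldots,a_{N-1})=\sum_{i=0}^{N-1}f_i(a_i,\ldots,a_{i+K}),$$

with indices taken mod $N$. Each $f_i$ is a table of $q^{K+1}$ real numbers. When all entries are independent and uniform on $[0,1]$, $f$ is an adjacent *NK* landscape (Kauffman, 1993).

Theorem 4.2 of Thompson and Wright finds an optimal string in time $\Theta((\lfloor N/K\rfloor+1)q^{3K})$; see also Weinberger (1995) and Wright, Thompson and Zhang (2000). One does better by fixing $K$ consecutive symbols in all possible ways and making one dynamic programming pass for each. This takes time $O(Nq^{2K+1})$. It is the standard method for tail-biting codes (Ma and Wolf, 1986), and the treewidth approach of Gao and Culberson (2003) leads to the same exponent. For a fixed alphabet, $2K$ is the best exponent we know of, for arbitrary tables or for Kauffman's random tables. The subcubic min-plus product of Alman and Vassilevska Williams (2026) does not bring the method of Thompson and Wright below it, since the matrices in that method have $q^{2K}$ entries.

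The bound $O(N2^K)$ is sometimes quoted for the binary adjacent model (Altenberg, 1997). That is the cost of a single pass, and a single pass does not close the circle. For example, let $q=2$ and $K=1$, let $N$ be odd, and let $f_i$ be 1 when its two symbols differ and 0 otherwise. A pass with free ends finds the value $N$, but the maximum is $N-1$.

We call $f$ *shuffled* if it is obtained from $N$ arbitrary lists of $q^{K+1}$ real numbers by writing each list into its table in an independent uniformly random order. The lists may differ from one another and may contain ties. We prove three results.

1. For every choice of lists, a shuffled function can be optimized exactly in expected time $q^{K+1}(N\log q)^{O(1)}$ (Theorem 4.5).
2. For fixed $q$, and independent entries from a fixed distribution satisfying a regularity condition, expected time $Nq^{K+1}K^{O(1)}$ suffices for all $N>K$ (Theorem 4.9). The uniform, normal and exponential distributions satisfy the condition.
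3. Under the $k$-Cycle Hypothesis, no algorithm has worst-case time $N^{O(1)}q^{(2-\varepsilon)K}$ for fixed $q$ and $\varepsilon>0$ (Theorem 5.1).

For fixed $q$ and growing $K$, the first result saves a factor $q^{K-o(K)}$ over the standard method whenever $\log N=o(K)$. The second saves such a factor for every $N$. Both are bounds on expected time. We do not improve the standard worst-case bound, and the third result indicates why. The polynomial factors have large degree, so the gain is asymptotic.

## 2 Applications

Adjacent *NK* landscapes serve as test problems for evolutionary algorithms because their optima can be computed. Our second result says that finding the optimum costs only a factor $K^{O(1)}$ more than writing down the tables. Probabilistic work on these landscapes, such as Durrett and Limic (2003) for fixed $K$ and Chen and Tang (2025) for $K$ proportional to $N$, describes the value of the maximum and the shape of the landscape. Our concern is finding the maximizing string.

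By conditioning on the lists, the first result applies whenever the entries are independent and each table has its own distribution. The algorithm need not know these distributions. Examples are landscapes with loci of unequal weight, with heavy tails, or with many neutral mutations. Tables of zeros and ones give random constraint satisfaction problems on a circle, with any prescribed number of allowed tuples in each constraint.

Our problem is a case of finding a best closed path in a circular trellis. For the decoding version of that problem, Shankar, Madhu and Nori (2005) prove a nearly linear bound for an exact algorithm under additional assumptions. Lincoln, Vassilevska Williams and Williams (2018) study the worst-case complexity of short cycles in sparse graphs.

Several of our tools are borrowed. The rounded branching program of Section 4.1 adapts the knapsack counting methods of Gopalan, Klivans and Meka (2010) and Štefankovič, Vempala and Vigoda (2012). Starting a cycle at an extreme partial sum is the idea of the cycle lemma (Dvoretzky and Motzkin, 1947). Combining path enumeration with full searches from a few vertices goes back to Alon, Yuster and Zwick (1997). Section 4.2 uses the change of measure and the strip estimates of branching random walk theory (Shi, 2015), at the scale identified by Brunet and Derrida (1997). Related moment arguments for random cycles appear in Mathieu and Wilson (2013) and Ding, Sun and Wilson (2015).

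## 3 Formalization

Put $n=q^K$ and $M=q^{K+1}$. We write $\log$ for the logarithm to base 2. Additions and comparisons of reals take unit time, as do operations on integers of $O(\log(NM))$ bits. Operations on longer integers take time polynomial in their length.

A *state* is an element of $\Sigma^K$, and a *window* is an element of $\Sigma^{K+1}$. For $0\le\ell\le N$, a *walk of length $\ell$ from position $i$* is a sequence of $K+\ell$ symbols, whose successive windows select entries of tables $i,\ldots,i+\ell-1$. Its *value* is the sum of these entries. There are $nq^\ell$ such walks. A walk of length $N$ is *closed* if its first and last states agree. The closed walks from any one position correspond bijectively to the strings in $\Sigma^N$.

We record the standard algorithm.

**Lemma 3.1** *The best string with a given state at a given position can be found in time $O(NM)$. The best walk of length $\ell\ge1$ from a given position that avoids all marked entries can be found in time $O(\ell M)$.*

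**Proof.** For each length and each state, keep the best value of an admissible walk ending in that state, together with a back pointer. Increasing the length by one examines each entry of one table once. For the first claim, start from the given state only, and read off the same state after $N$ steps. □

Trying all $n$ states gives the $O(nNM)$ method. Running it in alternation with either algorithm below keeps the worst-case time at $O(Nq^{2K+1})$.

An algorithm that is correct for all real tables must read every entry not used by its output, since an unread entry could be arbitrarily large. So it needs time $\Omega(NM)$ on every input.

The *agreement set* of two strings is the set of positions at which their windows are equal. An *arc* of a proper subset of $\mathbb Z_N$ is a maximal cyclic interval in it.

**Lemma 3.2** *Let $J$ be a proper subset of $\mathbb Z_N$ with $r$ arcs. The fraction of ordered pairs of strings with agreement set $J$ is at most $q^{-|J|}n^{-r}$. The same bound holds for pairs of walks of a given length from a given position, where $J$ is any set of their window positions and $r$ is its number of maximal intervals.*

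**Proof.** An arc or maximal interval of length $\ell$ determines a maximal run of $\ell+K$ agreeing symbols. Different arcs or intervals give different, hence disjoint, runs. So if $J$ occurs at all, it forces agreement at $|J|+rK$ specified symbols. □

## 4 Expected-Time Algorithms

### 4.1 The shuffled adjacent case

The algorithm divides the possible solutions into polynomially many classes, using only the lists and not their arrangement. Each class has an upper bound on its values and a number $P$, its *difficulty*. We search the classes in decreasing order of their upper bounds. Up to polynomial factors, searching a class costs $M\max(1,P)$. We will show that, again up to polynomial factors, the class has to be searched with probability at most $\min(1,1/P)$.

Let $\Lambda=\lceil N\log M\rceil+2$. In this subsection, "poly" denotes a factor $\Lambda^{O(1)}=(N\log q)^{O(1)}$.

**Ranks.** Sort each table, breaking ties uniformly at random. For $x\in\{0,\ldots,M-1\}$, let $v_i(x)$ be the value and $\pi_i(x)$ the window of the entry of rank $x$ in table $i$. The $v_i$ depend only on the lists. By symmetry, the $\pi_i$ are independent uniformly random bijections.

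A *word* is a sequence $x=(x_0,\ldots,x_{N-1})$ of ranks, and its value is $\sum v_i(x_i)$. A string $\mathbf a$ has a word $x(\mathbf a)$, formed by the ranks of its windows. We replace $v_i(x)$ by the pair $(v_i(x),xM^i)$, adding pairs coordinatewise and comparing them lexicographically. Distinct words now have distinct values, and the best string for the new values is optimal for $f$.

**The branching program.** We build nodes at levels $0,\ldots,N$, with a single root at level 0. For each node $A$ at level $i<N$ and each rank $x$, the pair $(A,x)$ leads to one node at level $i+1$. Thus each prefix of a word leads from the root to a node. A node $A$ at level $i$ carries four data:

- its *size* $s(A)$, the number of prefixes that lead to it;
- its *height* $h(A)=\lfloor\log(s(A)/n^i)\rfloor$;
- a *ceiling* $t(A)$;
- a *record* $(h^+,h^-,\delta)$.

The root has size 1, height 0, ceiling 0 and record $(0,0,0)$.

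Given level $i$, we form one *queue* for each record $(h^+,h^-,\delta)$ that occurs there. The queue contains all pairs $(A,x)$ for which $A$ has that record, in nonincreasing order of the *key* $t(A)+v_i(x)$. Starting at 0, assign the pairs consecutive intervals

$$I(A,x)=(S-s(A),\,S]$$

of the real line. Pairs in one queue lead to the same new node $B$ exactly when their right endpoints $S$ have the same value of $\lfloor\log_{1+1/N}S\rfloor$. Different queues give different nodes.

Let $I(B)$ be the union of the intervals of the pairs leading to $B$. It has length $s(B)$. Let $t(B)$ be the key of the first of these pairs. The record of $B$ is

$$\bigl(\max(h^+,h(B)),\ \min(h^-,h(B)),\ \max(\delta,h^+-h(B))\bigr).$$

By induction, every prefix leading to $B$ has value at most $t(B)$.

At level $i$ we have $1\le s(A)\le M^i$. So all heights lie in an interval of at most $\Lambda$ integers, and there are at most $\Lambda^3$ records. Since $1\le S\le M^N$, each queue gives at most $N\Lambda$ nodes. Hence every level has at most $w=N\Lambda^4$ nodes, and the program can be built in time $M\cdot\mathrm{poly}$. We order equal keys by a fixed rule, so the program does not depend on the $\pi_i$.

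A *chain* is a sequence $A_0,\ldots,A_N$, with $A_i$ at level $i$, in which $A_{i+1}$ comes from the queue containing the pairs of $A_i$. The nodes visited by a word form a chain. Write $h_i=h(A_i)$. By induction, the record of $A_N$ is

$$\Bigl(\max_i h_i,\ \min_i h_i,\ \max_{i\le j}(h_i-h_j)\Bigr)$$

for every chain ending there.

Fix a final node $C$, that is, a node at level $N$, with record $(h^+,h^-,\delta)$. Define

$$z=h(C),\qquad d=\max(\delta,\ h^+-h^--z),\qquad P=\min(2^z,\ n2^{-d}).$$

Note that $d\ge0$, so $P\le n$. Extend the heights of any chain ending at $C$ by $h_{N+j}=z+h_j$ for $0\le j\le N$. Then

$$d=\max_{0\le i\le j\le 2N}(h_i-h_j).\tag{1}$$

**The search.** A *trail* for $C$ consists of a node $A$ at some level $i<N$ and a walk from position $i$. Starting at $A$, we follow the ranks of the windows of the walk through the program. If we reach level $N$, we require the node reached to be $C$, and we move at once to the root. If we end at $B$, the *gain* of the trail is $h(B)-h(A)$, plus $z$ if we moved to the root.

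A trail is *$g$-bounded* if all of its initial segments, including the trail itself, have gain at most $g$. For $g\ge0$, depth-first search from the trails of length 0 enumerates the $g$-bounded trails at cost $q\cdot\mathrm{poly}$ each.

```
Optimize(F)
/// F holds the tables. The value of "none" is minus infinity.
  Rank the entries and build the branching program
  best ← none
  for each final node C, in nonincreasing order of t(C), do
    if value(best) ≥ t(C) then return best
    /// Search C.
    if 2^z ≤ max(1, n·2^(−d)) then
      for each max(z,0)-bounded trail for C do
        if its walk has length N and is closed then
          update best with the corresponding string
    else
      for each 0-bounded trail for C do
        if its gain is −d then
          update best with the best string that has the last
          state of the walk at the position where the walk ends
  return best
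```

**Algorithm 1**

**Lemma 4.1** *On every input, Algorithm 1 returns an optimal string. It searches $C$ only if no string has value greater than $t(C)$.*

**Proof.** Suppose that the word of $\mathbf a$ leads to $C$, and let $h_0,\ldots,h_{2N}$ be its extended heights. We show that searching $C$ finds a string at least as good as $\mathbf a$.

In the first branch, choose $i$ to maximize $h_i$ over $0\le i<N$. Then $h_j-h_i\le\max(z,0)$ for $i\le j\le i+N$. So $\mathbf a$, read from position $i$, is enumerated.

In the second branch, $z>0$. Choose $i\le j$ attaining (1). By periodicity we may take $i<N$. We have $j-i<N$, since otherwise $j-N$ would give a larger difference than $j$. Also $h_k\le h_i$ for $i\le k\le j$, since otherwise $h_k-h_j>d$. So the part of $\mathbf a$ from $i$ to $j$ gives a 0-bounded trail of gain $-d$. The algorithm therefore applies Lemma 3.1 to a state of $\mathbf a$.

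Now let the word of the optimal string lead to $C^*$. If $C^*$ is searched, the optimum is found. Otherwise the algorithm returns a string of value at least $t(C^*)$, which is again optimal. Finally, if the optimum exceeds $t(C)$, then $t(C^*)>t(C)$. So $C^*$ precedes $C$, and the algorithm returns without searching $C$. □

A *candidate* for $C$ is a starting node, a walk, and a sequence of ranks, such that the search of $C$ would enumerate this trail if the walk had these ranks. The set of candidates does not depend on the $\pi_i$. A candidate *occurs* if its walk has its ranks. Its *cost* is $q\cdot\mathrm{poly}$, plus $M\cdot\mathrm{poly}$ if it causes a call to Lemma 3.1.

**Lemma 4.2** *The expected total cost of the candidates for $C$ that occur is at most $M\max(1,P)\cdot\mathrm{poly}$.*

**Proof.** Fix the first node $A$, the last node $B$ and the length $\ell$. There are poly many choices, and each determines the gain $g$.

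If the trail does not move to the root, at most $s(B)/s(A)$ rank sequences lead from $A$ to $B$. This is because each of them extends all $s(A)$ prefixes leading to $A$. If the trail does move to the root, the corresponding bound is $(s(C)/s(A))\,s(B)$. Both bounds are at most $4\cdot2^gn^\ell$.

There are $nq^\ell$ walks, and a candidate of length $\ell$ occurs with probability $M^{-\ell}$. So the expected number that occur is at most $4n2^g$.

In the first branch, $2^g\le\max(1,2^z)\le\max(1,P)$, and $qn=M$ gives the claim. In the second branch, $g\le0$, and the expected number of calls to Lemma 3.1 is at most $n2^{-d}\cdot\mathrm{poly}=P\cdot\mathrm{poly}$. □

We next show that when $P$ is large, there is a well-spread distribution on words whose values reach the ceiling of $C$.

**Lemma 4.3** *There is a probability distribution $\nu$ on words of value at least $t(C)$ such that $\nu(x)\le e/(Pn^N)$ for every word $x$. Moreover, for every nonempty proper $J\subset\mathbb Z_N$ with $r$ arcs, and every assignment $y$ of ranks to $J$,*

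$$\nu(x_J=y)\le e\,(2w^2n/P)^r\,n^{-|J|}.\tag{2}$$

**Proof.** We generate a word backwards from $C$. At a node $B$ of level $i+1$, choose a uniform point of $I(B)$ and divide it by $1+1/N$. Take the pair $(A,x)$ in the same queue whose interval contains the result. Output $x$ as the rank at position $i$, and move to $A$. The nodes visited form a chain.

Let $S$ be the right endpoint of the first pair leading to $B$. Every point of $I(B)$ is less than $(1+1/N)S$. So the chosen pair is no later in the queue than that first pair, and $t(A)+v_i(x)\ge t(B)$. Summing over $i$ shows that the word has value at least $t(C)$.

Let $p(A,x\mid B)$ be the probability of this step. Then $s(B)\,p(A,x\mid B)$ is the length of $I(B)\cap(1+1/N)I(A,x)$. The intervals $I(B)$ from one queue are disjoint, so

$$\sum_B s(B)\,p(A,x\mid B)\le(1+1/N)\,s(A).$$

For a sequence $y$ of $\ell$ ranks, let $p(A,y\mid B)$ be the probability that $\ell$ steps from $B$ output $y$ and end at $A$. Induction on $\ell$ gives $\sum_B s(B)p(A,y\mid B)\le(1+1/N)^\ell s(A)$. In particular,

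$$p(A,y\mid B)\le(1+1/N)^\ell\,s(A)/s(B).\tag{3}$$

Taking $A$ to be the root and $B=C$ gives $\nu(x)\le e/s(C)\le e/(Pn^N)$.

To prove (2), fix the nodes at both ends of each arc, in at most $w^{2r}$ ways. We need only consider choices that lie on a common chain to $C$, and for these (1) applies. An arc $\{i,\ldots,j-1\}$ with $0\le i<j\le N$ contributes to (3) the ratio

$$\frac{s(A_i)}{s(A_j)}\le2^{h_i-h_j+1}n^{-(j-i)}\le2^{d+1}n^{-(j-i)}.$$

An arc $\{i,\ldots,N-1\}\cup\{0,\ldots,j-1\}$ is treated as two intervals. Together they contribute

$$\frac{s(A_i)}{s(C)}\cdot\frac1{s(A_j)}\le2^{h_i-h_{N+j}+1}n^{-(N-i+j)}\le2^{d+1}n^{-(N-i+j)}.$$

By the Markov property, the bounds (3) for disjoint intervals multiply. The powers of $1+1/N$ have product at most $e$. Since $2^d\le n/P$, we obtain (2). □

**Lemma 4.4** *Let $E$ be an event that prescribes $\pi_i(y_i)=\omega_i$ for at most one rank $y_i$ in each table $i$. Then*

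$$\Pr[\text{no string has value greater than }t(C)\mid E]=O(N^2w^2/P).$$

**Proof.** Put $\beta=2N^2w^2/P$. We may assume $\beta\le1/2$. We first work without conditioning. Let

$$W=q^{-N}\sum_{\mathbf a\in\Sigma^N}M^N\nu(x(\mathbf a)).$$

Each $x(\mathbf a)$ is a uniform word, so $\mathbb EW=1$.

Suppose that $\mathbf a$ and $\mathbf a'$ have agreement set $J$. Their words are uniformly distributed over the $M^N(M-1)^{N-|J|}$ pairs of words that agree exactly on $J$. Hence

$$M^{2N}\,\mathbb E[\nu(x(\mathbf a))\nu(x(\mathbf a'))]\le\Bigl(\frac M{M-1}\Bigr)^NM^{|J|}\max_y\nu(x_J=y).$$

The first factor on the right is at most $e^{N/n}\le e^\beta$.

We average over pairs of strings, leaving this factor aside. The empty set $J$ contributes at most 1. The set $J=\mathbb Z_N$ occurs for a fraction $q^{-N}$ of the pairs and contributes at most $e/P$. By Lemma 3.2 and (2), any other set with $r$ arcs contributes at most $e(2w^2/P)^r$. There are at most $N^{2r}$ such sets. Thus

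$$\mathbb EW^2\le e^\beta\Bigl(1+\frac eP+e\sum_{r\ge1}\beta^r\Bigr)=1+O(\beta).$$

Chebyshev's inequality gives $\Pr[W\le1/2]=O(\beta)$.

Call a string *spoiled* if its value equals $t(C)$, or if it uses the window $\omega_i$ or the rank $y_i$ in some table $i$ mentioned by $E$. Let $W'$ be the contribution of the spoiled strings to $W$. By (2), a specified rank at a specified position has $\nu$-probability at most $2ew^2/P$. The same bound applies to the word of value $t(C)$, if there is one. Therefore

$$\mathbb EW'\le N/M+(N+1)\,2ew^2/P=O(\beta).$$

So with probability $1-O(\beta)$ we have $W'<1/2<W$. In that case some unspoiled string has value greater than $t(C)$.

Finally, in each table mentioned by $E$, exchange the entries at the windows $\omega_i$ and $\pi_i(y_i)$. The resulting bijections have exactly the distribution conditioned on $E$. An unspoiled string uses neither of the exchanged windows, so its value does not change. □

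We can now bound the running time.

**Theorem 4.5** *Algorithm 1 finds an optimal string for every adjacent-model additively decomposable function. For every $q\ge2$, every $N>K\ge1$ and every choice of $N$ lists of real numbers, its expected time on the shuffled function is $q^{K+1}(N\log q)^{O(1)}$, with absolute implied constants.*

**Proof.** Correctness is Lemma 4.1. The algorithm pays for a candidate for $C$ only if the candidate occurs and $C$ is searched. The occurrence of a candidate is an event of the kind considered in Lemma 4.4. By Lemmas 4.1 and 4.4, the conditional probability that $C$ is searched is at most $\min(1,O(N^2w^2/P))$. Lemma 4.2 then bounds the expected time spent searching $C$ by

$$M\max(1,P)\cdot\mathrm{poly}\cdot\min\bigl(1,O(N^2w^2/P)\bigr)\le M\cdot\mathrm{poly}.$$

There are at most $w$ final nodes. Sorting the tables and building the program also take time $M\cdot\mathrm{poly}$. □

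### 4.2 The adjacent *NK* case

We now make the dependence on $N$ linear when all entries are independent copies of one random variable $X$. Put $\psi(t)=\ln(q\,\mathbb Ee^{tX})$. We call $X$ *regular* if there is a $\theta>0$ such that $\psi$ is finite on an open interval containing $[0,\theta]$ and

$$\theta\psi'(\theta)=\psi(\theta).$$

The standard normal distribution is regular, with $\theta=\sqrt{2\ln q}$. For the unit exponential distribution, $t\psi'(t)-\psi(t)=t/(1-t)+\ln(1-t)-\ln q$, which changes sign on $(0,1)$.

Every bounded distribution without atoms is also regular, and so Kauffman's is. Indeed, $t\psi'(t)-\psi(t)+\ln q$ is the relative entropy of the law tilted by $e^{tX}$ with respect to the law of $X$. It vanishes at $t=0$. It tends to infinity with $t$, because the tilted law concentrates on sets whose original probability tends to zero.

In this subsection, constants may depend on $q$ and on the law of $X$, and $K$ is sufficiently large. Let $L=K^6$. A *block* is a set of $L$ consecutive tables, and a *crossing* is a walk of length $L$ through it. Let $V$ be the largest value of a crossing. Let $\Delta$ be $2K$ times the difference between the largest and smallest entries in the block. A crossing is *competitive* if its value is at least $V-\Delta$.

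The plan is to find $K^{O(1)}$ entries of one block that meet every competitive crossing, and to apply Lemma 3.1 to those entries only.

**Lemma 4.6** *If $N\ge L+K$, the crossing used by an optimal string is competitive.*

**Proof.** The block reads $L+K$ distinct symbols of the string. Keep the first $K$ and the last $K$ of them, and replace the others by those of a best crossing. No table outside the block reads a replaced symbol. Inside the block, all but at most $2K$ windows now agree with the best crossing, so the new crossing has value at least $V-\Delta$. By optimality, the original crossing was at least as good. □

We need a change of measure. Let $\widetilde{\mathbb E}$ denote expectation when each entry has the law with density $qe^{\theta X-\psi(\theta)}$ relative to its original law. Under this law, $\theta X-\psi(\theta)$ has mean zero and some variance $\sigma^2>0$. Put

$$H=\ln n-14\ln K,\qquad\lambda=\frac{\pi^2\sigma^2}{2(H-1)^2}.$$

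The *score* of an entry $X$ is $u=\theta X-\psi(\theta)+\lambda$. Write $U_j$ for the sum of the first $j$ scores of a walk. The density above is $qe^{u-\lambda}$. So the expected number of walks of length $\ell$ from a given position whose scores have a property $Q$ is

$$n\,\widetilde{\mathbb E}\bigl[e^{\lambda\ell-U_\ell};\,Q\bigr].\tag{4}$$

Regularity gives $\widetilde{\mathbb E}e^{2\eta|u|}=O(1)$ for some constant $\eta>0$. We can therefore choose $b=O(\ln K)$ with

$$\widetilde{\mathbb E}\bigl[e^{\eta|u|};\,|u|>b\bigr]\le K^{-5}.\tag{5}$$

Let $R\in\{H,H-2\}$ and $\alpha=\pi/R$. For $\zeta=\tau+\mathrm i\alpha$ with $|\tau|\le1/K$, Taylor expansion gives

$$\widetilde{\mathbb E}e^{\zeta u}=1+\lambda\zeta+\tfrac12(\sigma^2+\lambda^2)\zeta^2+\tfrac16\widetilde{\mathbb E}[u^3]\,\zeta^3+O(K^{-4}).$$

The imaginary part is $\alpha(\lambda+\sigma^2\tau+O(K^{-2}))$, uniformly in $\tau$. By continuity, it vanishes at some $\tau=O(K^{-2})$. At this $\tau$ the real part is $\rho_R=1-\sigma^2\alpha^2/2+O(K^{-4})$. Hence $g_R(y)=e^{\tau y}\sin(\pi y/R)$ satisfies, for all real $y$,

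$$\widetilde{\mathbb E}\,g_R(y+u)=\rho_R\,g_R(y),\qquad \rho_H\ge e^{-\lambda+\Omega(K^{-3})},\qquad\rho_{H-2}\le e^{-\lambda-\Omega(K^{-3})}.\tag{6}$$

For $0\le y\le R$ we also have $0\le g_R(y)\le2$ and $|g_R(y+u)|\le2e^{\eta|u|}$.

**Lemma 4.7** *With probability $1-O(1/K)$, a block has a crossing of total score at least $-H$.*

**Proof.** Let $g$ equal $g_H$ on $(0,H)$ and zero elsewhere. For $0<y<H$, put $\bar g(y)=\widetilde{\mathbb E}g(y+u)$.

Under the tilted law, $u-\lambda$ has a fixed nondegenerate distribution with mean zero. So with probability bounded below, $u$ moves $y$ towards $H/2$ by an amount between two positive constants. This gives $\bar g(y)=\Omega(1/K)$.

Since $g\ge g_H$ on $[-b,H+b]$, (5) and (6) give $\bar g(y)\ge\rho_Hg(y)-2K^{-5}$. Together these bounds imply $\rho_Hg(y)\le(1+O(K^{-4}))\bar g(y)$, and hence $g(y)/\bar g(y)\le e^\lambda$.

Consider the Markov chain that starts at $H/2$ and moves from $y$ to $y+u$ with density $qe^{u-\lambda}g(y+u)/\bar g(y)$ relative to the original law of $u$. It stays in $(0,H)$. Along any $\ell\ge1$ consecutive steps $y_0,\ldots,y_\ell$, the product of these densities is

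$$q^\ell e^{y_\ell-y_0-\lambda\ell}\,\frac{g(y_\ell)}{\bar g(y_0)}\prod_{j=1}^{\ell-1}\frac{g(y_j)}{\bar g(y_j)}\le cKe^Hq^\ell$$

for a constant $c$.

Let $\varphi$ be the joint density of the first $L$ steps, and let $\varphi_J$ be its marginal on a set $J$ with $r$ maximal intervals. Apply the last bound on each interval, and integrate out the other steps from last to first. This gives $\varphi_J\le(cKe^H)^rq^{|J|}$.

Let $W$ be the average, over all crossings, of $\varphi$ evaluated at the scores of the crossing. Then $\mathbb EW=1$. Two crossings with agreement set $J$ share their scores on $J$ and have independent scores elsewhere. So the product of their terms has expectation $\mathbb E\varphi_J^2\le\sup\varphi_J$. By Lemma 3.2,

$$\mathbb EW^2\le\sum_{r\ge0}\bigl(L^2cKe^H/n\bigr)^r=\sum_{r\ge0}(c/K)^r=1+O(1/K).$$

Thus $W>0$ with probability $1-O(1/K)$. A crossing with $\varphi>0$ has total score greater than $-H/2$. □

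**Lemma 4.8** *There is an integer constant $\gamma$ such that, with probability at least $1/2$, a block does not contain $K^\gamma$ competitive crossings that pairwise share no entry.*

**Proof.** Put $H_1=H-2-2(b+2)$. Call a walk *flat* if no subwalk has total score greater than $H_1$. With $m_j=\min_{0\le k\le j}U_k$, this says that $U_j-m_j\le H_1$ for all $j$. We first show that

$$\widetilde{\mathbb E}\bigl[e^{m_\ell};\ \text{the first }\ell\text{ steps are flat}\bigr]\le O(K)\,\rho^\ell,\qquad\text{where }\rho=e^{-\lambda-\Omega(K^{-3})}.\tag{7}$$

Let $G(y)=g_{H-2}(y+b+2)$. It is positive on $[-b,H_1+b]$, and lies between $\Omega(1/K)$ and 2 on $[0,H_1]$. On $[-b,0]$ we have $(\ln G)'(y)\le\tau+1/(y+b+2)\le1$, so $e^yG(0)\le G(y)$ there. Define

$$\widehat G(y)=\begin{cases}e^yG(0)&y<0,\\ G(y)&0\le y\le H_1,\\ 0&y>H_1.\end{cases}$$

Then $\widehat G\le G$ on $[-b,H_1+b]$, and $\widehat G\le2$ everywhere. For $0\le y\le H_1$, (5) and (6) give

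$$\widetilde{\mathbb E}\,\widehat G(y+u)\le\rho_{H-2}G(y)+4K^{-5}\le\rho\,G(y),$$

with $\rho$ of the stated form.

Let $Z_j=e^{m_j}G(U_j-m_j)$ if the first $j$ steps are flat, and let $Z_j=0$ otherwise. In the flat case, $Z_{j+1}=e^{m_j}\widehat G(U_j-m_j+u)$, where $u$ is the next score. Hence $\widetilde{\mathbb E}Z_\ell\le\rho^\ell G(0)$, which proves (7).

Since $X$ has exponential tails and the block has $e^{O(K)}$ entries, we have $\Delta=O(K^2)$ with probability $1-o(1)$. By Lemma 4.7, there is a nonrandom $T=O(K^2)$ such that, with probability $1-o(1)$, every competitive crossing has score at least $-T$.

A flat crossing with score at least $-T$ has $m_L\ge-T-H_1$. By (4) and (7), the expected number of these crossings is at most

$$n\,e^{\lambda L+T}\,e^{T+H_1}\,O(K)\rho^L=e^{O(K^2)-\Omega(K^3)}.$$

So with probability $1-o(1)$, no competitive crossing is flat.

A walk that is not flat contains a minimal subwalk that is not flat, which we call a *climb*. A climb of length $\ell$ has $U_\ell>H_1$, and its first $\ell-1$ steps are flat. It also has $m_{\ell-1}=0$, since a prefix of negative score could otherwise be removed. Summing (4) over starting positions and lengths, and using (7), we find that the expected number of climbs in the block is at most

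$$L^2\cdot O(K)\,ne^{-H_1}\le K^{\gamma-1}$$

for a suitable constant $\gamma$. Here we used $H_1=\ln n-O(\ln K)$.

By Markov's inequality, there are fewer than $K^\gamma$ climbs with probability at least $1-1/K$. Crossings that share no entry cannot contain the same climb, and the lemma follows. □

```
OptimizeLong(F)
/// Assumes that K is large and N ≥ K^8.
  for each of ⌈log n⌉ disjoint blocks do
    compute V and Δ; no entry is marked
    repeat K^γ times
      find a best crossing that avoids the marked entries
      if it exists and is competitive then
        mark all of its entries
      else
        for each marked entry do
          find the best string that has the first state of the
          entry's window at the entry's position
        return the best of these strings
  return the result of the O(nNM) method
```

**Algorithm 2**

**Theorem 4.9** *Fix $q\ge2$ and a regular distribution. There is an algorithm that finds an optimal string for every adjacent-model function and has the following property. If the entries are independent with this distribution, then for all $N>K\ge1$ its expected time is $O(Nq^{K+1}K^{c})$, where $c$ and the implied constant depend only on $q$ and the distribution. In particular, this holds for Kauffman's adjacent NK landscapes.*

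**Proof.** If $K$ is below a suitable constant, the $O(nNM)$ method takes time $O(N)$. Otherwise, if $N<K^8$, condition on the lists and apply Theorem 4.5.

In the remaining case, use Algorithm 2. If it returns from inside the loop, every competitive crossing of the current block uses a marked entry. By Lemma 4.6, an optimal string uses one, so the answer is correct.

By Lemma 3.1, finding crossings takes time $O(K^\gamma NM)$ in all. Processing the marked entries takes time $O(K^\gamma L\cdot NM)$. The blocks are independent, so by Lemma 4.8 the last line is reached with probability at most $2^{-\lceil\log n\rceil}\le1/n$. Its expected cost is therefore $O(NM)$. □

**Corollary 4.10** *Fix $q\ge2$ and $C>0$. Adjacent NK landscapes with $K\le C\log N$ can be optimized exactly in expected time $N^{1+C\log q}(\log N)^{O(1)}$.*

**Proof.** Substitute $q^K\le N^{C\log q}$ in Theorem 4.9. □

The corresponding exponent is $1+3C\log q$ in Corollary 4.3 of Thompson and Wright, and $1+2C\log q$ for the standard method.

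## 5 Worst-Case Hardness

We now give evidence that Theorem 4.5 needs the random order of the tables. We use the *$k$-Cycle Hypothesis* of Ancona et al. (2019) in its randomized form. It states that for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm detects a directed cycle of length $k$ in graphs with $m$ edges in time $O(m^{2-\varepsilon})$. The reduction combines color-coding (Alon, Yuster and Zwick, 1995) with routing through random intermediate addresses (Valiant, 1982).

**Theorem 5.1** *Fix $q\ge2$ and $0<\varepsilon<1$. Under the $k$-Cycle Hypothesis, no bounded-error algorithm optimizes all adjacent-model functions in time $N^{O(1)}q^{(2-\varepsilon)K}$, even if all entries are 0 or 1.*

**Proof.** Fix $k\ge3$, and take a directed graph with $m$ edges and no isolated vertices. Color its vertices at random with elements of $\mathbb Z_k$, and keep only the edges that increase the color by 1. A given $k$-cycle is kept with probability at least $k^{-k}$. Every closed walk of length $k$ in the remaining graph is a cycle.

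Let $K$ be the least integer with $q^K\ge2k(2K+3)m$. Then $q^K=O(m\log m)$. Give each vertex and each edge an independent uniform code in $\Sigma^K$. The *label* of an edge is the concatenation of the codes of its tail, of the edge itself, and of its head. A label has states at offsets $0,\ldots,2K$ and windows at offsets $0,\ldots,2K-1$.

We simultaneously discard every edge for which one of the following holds:

- an endpoint has the same code as another vertex;
- at some offset $0<p<K$, its state equals that of an edge with a different tail;
- at offset $K$, its state equals that of another edge;
- at some offset $K<p<2K$, its state equals that of an edge with a different head.

Each comparison is between two independent uniform states, and there are at most $2m$ vertices. So an edge is discarded with probability at most $(2K+3)m/q^K\le1/(2k)$. A given $k$-cycle therefore survives this step with probability at least $1/2$.

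Let $N=2Kk$. For $0\le j<k$ and $0\le p<2K$, let $f_{2Kj+p}$ be 1 on the windows that occur at offset $p$ in labels of surviving edges, and 0 elsewhere. By sorting, the tables can be built in time $m(\log m)^{O(1)}$.

A surviving $k$-cycle gives a string of value $N$, obtained by writing the codes of its vertices and edges alternately.

Conversely, suppose that a string has value $N$, and fix $j$. Its window at position $2Kj+p$ comes from a surviving edge $e_p$, and the labels of $e_{p-1}$ and $e_p$ have the same state at offset $p$. Hence $e_0,\ldots,e_{K-1}$ have a common tail, $e_{K-1}=e_K$, and $e_K,\ldots,e_{2K-1}$ have a common head. The states of the string at positions $2Kj$ and $2K(j+1)$ are thus the codes of the tail and head of $e_K$. These codes identify their vertices uniquely. As $j$ varies, the edges so obtained form a $k$-cycle.

Since $N=O(\log m)$, the supposed algorithm would run on these tables in time $m^{2-\varepsilon}(\log m)^{O(1)}$. We check the value of the string it returns, and repeat the construction $O(k^k)$ times. This detects $k$-cycles with bounded error in time $O(m^{2-\varepsilon/2})$ for every fixed $k$, contrary to the hypothesis. □

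## 6 Conclusion

The standard algorithm for the adjacent model pays a factor $q^K$ to close the circle. For shuffled tables this factor can be replaced, in expectation, by a polynomial in $N$ and $\log q$, whatever numbers the tables contain. For a fixed alphabet and independent entries from a fixed regular distribution, it can be replaced by a polynomial in $K$. Under the $k$-Cycle Hypothesis, the exponent of this factor is unavoidable in the worst case.

Thompson and Wright suggested that hard instances might be statistically rare among landscapes with randomly chosen neighborhoods. Our results do not address that model, but they establish an analogous statement for the adjacent model. By Markov's inequality, for any lists and any $T\ge1$, Algorithm 1 has expected time above $T$ times the bound of Theorem 4.5 on at most a fraction $1/T$ of the arrangements.

We leave open whether arbitrary shuffled tables admit expected time $Nq^{K+1}(K\log q)^{O(1)}$, and whether Kauffman's adjacent landscapes admit expected time $O(Nq^{K+1})$.

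## References

Alman, J., and Vassilevska Williams, V. (2026) Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs. arXiv:2610.06783.

Alon, N., Yuster, R., and Zwick, U. (1995) Color-Coding. *Journal of the ACM*, vol. 42.

Alon, N., Yuster, R., and Zwick, U. (1997) Finding and Counting Given Length Cycles. *Algorithmica*, vol. 17.

Altenberg, L. (1997) NK Fitness Landscapes. In *Handbook of Evolutionary Computation*, Oxford University Press.

Ancona, B., Henzinger, M., Roditty, L., Vassilevska Williams, V., and Wein, N. (2019) Algorithms and Hardness for Diameter in Dynamic Graphs. *ICALP 2019*. arXiv:1811.12527.

Brunet, É., and Derrida, B. (1997) Shift in the Velocity of a Front Due to a Cutoff. *Physical Review E*, vol. 56.

Chen, W.-K., and Tang, S. (2025) On the Fitness Landscape in the NK Model. arXiv:2508.12464.

Ding, J., Sun, N., and Wilson, D. B. (2015) Supercritical Minimum Mean-Weight Cycles. arXiv:1504.00918.

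Durrett, R., and Limic, V. (2003) Rigorous Results for the NK Model. *Annals of Probability*, vol. 31, pp. 1713–1753.

Dvoretzky, A., and Motzkin, T. (1947) A Problem of Arrangements. *Duke Mathematical Journal*, vol. 14.

Gao, Y., and Culberson, J. (2003) On the Treewidth of NK Landscapes. *GECCO 2003*, LNCS 2723.

Gopalan, P., Klivans, A., and Meka, R. (2010) Polynomial-Time Approximation Schemes for Knapsack and Related Counting Problems using Branching Programs. arXiv:1008.3187.

Kauffman, S. A. (1993) *The Origins of Order*. Oxford University Press.

Lincoln, A., Vassilevska Williams, V., and Williams, R. (2018) Tight Hardness for Shortest Cycles and Paths in Sparse Graphs. *SODA 2018*. arXiv:1712.08147.

Ma, H. H., and Wolf, J. K. (1986) On Tail Biting Convolutional Codes. *IEEE Transactions on Communications*, vol. 34.

Mathieu, C., and Wilson, D. B. (2013) The Min Mean-Weight Cycle in a Random Network. *Combinatorics, Probability and Computing*, vol. 22. arXiv:1201.3955.

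Shankar, P., Madhu, A. S., and Nori, A. (2005) Exact and Approximate Algorithms for ML Decoding on Tail-Biting Trellises. Technical Report IISc-CSA-TR-2005-3.

Shi, Z. (2015) *Branching Random Walks*. Lecture Notes in Mathematics 2151, Springer.

Štefankovič, D., Vempala, S., and Vigoda, E. (2012) A Deterministic Polynomial-Time Approximation Scheme for Counting Knapsack Solutions. *SIAM Journal on Computing*, vol. 41.

Thompson, R. K., and Wright, A. H. Additively Decomposable Fitness Functions. Manuscript, University of Montana.

Valiant, L. G. (1982) A Scheme for Fast Parallel Communication. *SIAM Journal on Computing*, vol. 11.

Weinberger, E. (1995) NP Completeness of Kauffman's N-k Model, a Tuneably Rugged Fitness Landscape. Preprint.

Wright, A. H., Thompson, R. K., and Zhang, J. (2000) The Computational Complexity of N-K Fitness Functions. *IEEE Transactions on Evolutionary Computation*, vol. 4.
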